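\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Vmax}[1]{\mathcal{V}_{\max,#1}}
\newcommand{\Vmin}[1]{\mathcal{V}_{\min,#1}}
\newcommand{\Rmax}{\mathcal{R}_{\max}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A First-Exit Proof of Anytime Deterministic Guarantees for Online POMDP Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans under uncertainty can examine few of its possible futures
before it must act. Barenboim and Indelman showed that, in a discrete Partially
Observable Markov Decision Process (POMDP), the examined trajectories
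nevertheless give deterministic upper and lower bounds on the value of any
policy. Their proof expands the value and removes the unexamined trajectories
one time step after another. In this paper, we obtain the same bounds in a few
lines by cutting a run at its first exit from the examined set. The simplified
value is the expected reward before the exit, the error is the expected reward
from the exit onward, and the coefficients in the bounds are the distribution of
the exit time. The proof needs no induction and gives both bounds at once.
\end{abstract}

\section{Introduction}
Autonomous agents usually act without knowing the state of their environment.
POMDPs model this situation, but are rarely small enough to be solved exactly.
Online solvers therefore build a search tree from some of the possible states
and observations, which raises the question of how much value the tree has
missed.

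\citet{BI26} answer this question in their Theorem~2, which they identify as
their core result. It places the value of any policy in an interval computed
from the tree alone, however the tree was chosen. Their optimality certificates
and pruning rules for state-and-observation simplification rest on this theorem.

In this paper, we give a simpler proof of it. The original derivation treats the
simplified model as a family of unnormalized distributions and substitutes them
for the true ones, level by level. We work only with the true distribution. Let
$\sigma$ be the first time at which a run of the policy leaves the tree. Then
\[
 \text{true value}-\text{simplified value}
 =\E[\text{reward collected from time }\sigma\text{ onward}],
\]
and the theorem follows by grouping the runs according to $\sigma$.

Our contributions are the following. First, we prove the theorem with the same
bounds, for general value constants and arbitrary history-dependent
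simplifications. The whole proof is the single paragraph in
Appendix~\ref{app:main}. Then, we deduce the observation-only bound, which had a
separate and longer proof, and the bounds on the optimal value. Last, we show
that the condition imposed on the value constants is necessary for the bounds to
hold on every search tree.

\section{Related Work}
Sampling-based solvers typically come with statistical guarantees. Those of
POMCP \citep{SV10} are asymptotic, and those of DESPOT \citep{SYHL13} hold with
high probability.

Deterministic guarantees for such solvers were developed by \citet{BI23,BI26}.
The journal proof of Theorem~2 factors the trajectory distribution by the chain
rule and bounds the part discarded at time $0$. It then factors and bounds again
at time $1$, regroups the nested sums, and iterates to the horizon. The
observation-only bound, Theorem~1, is proved separately, by adding and
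subtracting mixed products of true and simplified models and applying H\"older's
inequality recursively. The authors explain their bounds informally as assigning
extreme values to unseen trajectories. Our argument makes that explanation into
the proof.

More recently, \citet{MI26} obtained related bounds for robust MDPs. Their
fixed-policy theorem charges the mass missing at each step with the smallest or
largest one-step reward. \citet{LP24} also compare rewards step by step in their
sharp simulation lemma. Bounds of this form do not cover the general constants
of Theorem~\ref{thm:main}, which bound an entire remaining return. For instance,
if a unit prize can be won at any step but only once, that return is at most
$1$, whereas the one-step bounds add up to the remaining horizon.

The device we use is classical. Separating the paths that stay in a known set
from those that escape underlies the explore-or-exploit lemma of \citet{KS02}
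and the induced inequalities of \citet{Kakade03}. Escape probabilities also
define the cores of \citet{KM20}. Closest to our viewpoint is the finite state
projection for Markov chains \citep{MK06}, whose unnormalized solution describes
the true chain before its exit from a truncated state space; see \citet{KTSB19}.
Our contribution is to apply this viewpoint to the tree of POMDP trajectories,
where it accounts for every term of the theorem. No result from these works is
used below.

\section{Preliminaries}
We follow the setting of \citet{BI26}. A POMDP has discrete state, action and
observation spaces $\mathcal{X},\mathcal{A},\mathcal{Z}$, a prior $b_0$, a
transition model $\PP(x_{t+1}\mid x_t,a_t)$, an observation model
$\PP(z_t\mid x_t)$, and a reward with $|r(x,a)|\le\Rmax$. Time runs from $0$ to
$T$. The history is $H_t=(a_{0:t-1},z_{1:t})$, and $H_t^-$ is $H_t$ without its
last observation. A policy selects $a_t=\pi_t(H_t)$.

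A trajectory $\tau_t=(x_{0:t},a_{0:t-1},z_{1:t})$ also records the states. Its
weight is
\begin{equation}\label{eq:weight}
 p(\tau_t)\triangleq b_0(x_0)\prod_{k=1}^{t}
 \PP(x_k\mid x_{k-1},a_{k-1})\,\PP(z_k\mid x_k).
\end{equation}
Its probability $\PP^\pi(\tau_t)$ is $p(\tau_t)$ if its actions agree with
$\pi$, and zero otherwise. All expectations are taken under $\PP^\pi$. The
remaining return and the value are
\begin{equation}\label{eq:value}
 G_t\triangleq\sum_{s=t}^{T}r(x_s,a_s),\qquad G_{T+1}\triangleq0,\qquad
 V^\pi(b_0)=\E[G_0].
\end{equation}

The constants $\Vmin{t}$ and $\Vmax{t}$ bound the value remaining at time $t$:
for $0\le t\le T$ and every $\tau_t$ of positive probability,
\begin{equation}\label{eq:hyp}
 \Vmin{t}\le\E[G_t\mid\tau_t]\le\Vmax{t}.
\end{equation}
\citet{BI26} describe these constants in words, as bounds on the value function.
Condition~\eqref{eq:hyp} is the property their proof relies on, and we return to
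it in Section~\ref{sec:impact}. The middle term is the value of a continuation
policy at the belief concentrated on $x_t$, so any bounds valid for all beliefs
and policies qualify. One may always take $\pm(T-t+1)\Rmax$. Their choice
$\pm(T-t)\Rmax$ applies when step $T$ carries no reward.

\section{Simplified POMDP}
The simplified POMDP of \citet{BI26} is specified by arbitrary subsets
$\bar{\mathcal{X}}_0$, $\bar{\mathcal{X}}(H_k^-)$ and $\bar{\mathcal{Z}}(H_k)$
of the states and observations. A factor of \eqref{eq:weight} is replaced by
zero when the state or observation it generates is outside the corresponding
subset. Nothing is renormalized. In other words,
\begin{equation}\label{eq:pbar}
 \bar{\PP}^\pi(\tau_t)=\PP^\pi(\tau_t)\,\ind{\tau_t\in\K},
\end{equation}
where the \emph{retained set} $\K$ consists of the trajectories $\tau_t$ with
$x_0\in\bar{\mathcal{X}}_0$, $x_k\in\bar{\mathcal{X}}(H_k^-)$ and
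$z_k\in\bar{\mathcal{Z}}(H_k)$ for all $1\le k\le t$.

This set is \emph{prefix-closed}: every initial segment of a retained trajectory
is retained. We need no other property, so from now on $\K$ is any prefix-closed
set. This also covers a solver that stores just the trajectories it has sampled,
each to any depth. The simplified value and the retained mass are
\begin{equation}\label{eq:vbar}
 \bar V^\pi(\bar b_0)\triangleq
 \sum_{t=0}^{T}\sum_{\tau_t}\bar{\PP}^\pi(\tau_t)\,r(x_t,a_t),
 \qquad
 m_t\triangleq\sum_{\tau_t}\bar{\PP}^\pi(\tau_t),
\end{equation}
where $\bar b_0$ denotes the restricted prior.

\section{Anytime Deterministic Guarantees for Simplified POMDPs}
The two theorems below are those of \citet{BI26}, under their original numbers.

\subsection{Simplified Observation Space}
Suppose first that only observations are discarded. Each node then carries its
exact belief $b_t$ and can serve as a root.

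\begin{theorem}\label{thm:obs}
Suppose that no states are discarded, and define $\bar V^\pi$ and $m_s$ by
\eqref{eq:vbar} for the problem started at time $t$ from $b_t$. For every policy
$\pi$,
\begin{equation}
 \bigl|V^\pi(b_t)-\bar V^\pi(b_t)\bigr|\le\Rmax\sum_{s=t+1}^{T}(1-m_s).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:obs}.
\end{proof}

\subsection{Simplified State and Observation Spaces}
\subsubsection{Fixed Policy Guarantees}
The main theorem allows both states and observations to be discarded.

\begin{theorem}\label{thm:main}
Let $\pi$ be any policy, let $\K$ be any prefix-closed set, and let the value
constants satisfy \eqref{eq:hyp}. Then
\begin{equation}\label{eq:main}
 \mathcal{L}^\pi_0(H_0)\le V^\pi(b_0)\le\mathcal{U}^\pi_0(H_0),
\end{equation}
where
\begin{align}
 \mathcal{U}^\pi_0(H_0)&\triangleq\bar V^\pi(\bar b_0)+\Vmax{0}(1-m_0)
   +\sum_{t=0}^{T-1}\Vmax{t+1}(m_t-m_{t+1}),\label{eq:U}\\
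 \mathcal{L}^\pi_0(H_0)&\triangleq\bar V^\pi(\bar b_0)+\Vmin{0}(1-m_0)
   +\sum_{t=0}^{T-1}\Vmin{t+1}(m_t-m_{t+1}).\label{eq:L}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Both bounds are ordinary expectations. Imagine that the agent collects its true
rewards while its trajectory is retained. If it leaves $\K$ at time $t$, it
receives a lump sum and stops. Its expected payoff is \eqref{eq:U} when the lump
sum is $\Vmax{t}$, and \eqref{eq:L} when it is $\Vmin{t}$. By \eqref{eq:hyp},
the value of playing on lies between these two sums.

Since \eqref{eq:main} holds for every retained set, it holds after each
iteration of a randomized solver, whatever samples the solver drew.

\subsubsection{Optimality Guarantees}
To bound the optimal value $V^*(b_0)=\sup_\pi V^\pi(b_0)$, we maximize both
bounds over policies, as \citet{BI26} do. Let $\K(H_t)$ be the set of retained
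trajectories with history $H_t$. For a sequence $w_0,\dots,w_T$, put $w_{T+1}=0$
and $J_w(H_{T+1})=0$, and define
\begin{align}
 c_w(H_t,a)&\triangleq\sum_{\tau_t\in\K(H_t)}p(\tau_t)
   \bigl[r(x_t,a)+w_{t+1}-w_t\bigr],\\
 J_w(H_t)&\triangleq\max_{a\in\mathcal{A}}
   \Bigl\{c_w(H_t,a)+\sum_{z}J_w\bigl((H_t,a,z)\bigr)\Bigr\}.\label{eq:J}
\end{align}
The bracket is a shaped reward in the sense of \citet{NHR99}. Since $J_w$
vanishes at histories with no retained trajectory, only nodes of the search tree
need to be evaluated.

\begin{corollary}\label{cor:opt}
Suppose that $\mathcal{A}$ is finite and that \eqref{eq:hyp} holds for every
policy. Let $\hat\pi$ choose maximizing actions in \eqref{eq:J} for
$w=\mathcal{V}_{\min}$. Then
\begin{equation}
 \Vmin{0}+J_{\mathcal{V}_{\min}}(H_0)\le V^{\hat\pi}(b_0)\le V^*(b_0)
 \le\Vmax{0}+J_{\mathcal{V}_{\max}}(H_0).
\end{equation}
\end{corollary}
\begin{proof}
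See Appendix~\ref{app:opt}.
\end{proof}

The recursion of \citet{BI26} corresponds to the variable
$J_w(H_t)+w_t\sum_{\tau_t\in\K(H_t)}p(\tau_t)$. Our version differs from the
printed one in two details, both dictated by Theorem~\ref{thm:main}. Mass lost
between times $t$ and $t+1$ is charged $w_{t+1}$ rather than $w_t$, and the root
term $w_0(1-m_0)$ is kept. Without that term, a problem with $T=0$, $r\equiv1$
and $m_0=1/2$ would receive the upper bound $1/2$, although its value is $1$.

\subsection{Impact of the Value Constants on Deterministic Bounds}
\label{sec:impact}
Tighter constants give a narrower interval, so it is useful to know exactly
which constants are allowed.

\begin{proposition}\label{prop:nec}
Fix a policy $\pi$ and real numbers $\Vmin{t},\Vmax{t}$ for $0\le t\le T$. Then
\eqref{eq:main} holds for every prefix-closed $\K$ if and only if \eqref{eq:hyp}
holds.
\end{proposition}
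\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

In particular, it is not enough to bound the \emph{optimal} value at every
belief, even when the simplification only restricts the prior. Let $T=0$, and
let the agent guess one of two states, with reward $1$ if it is right and $-1$
otherwise. The optimal value at belief $(q,1-q)$ is $|2q-1|\ge0$. Under the
uniform prior, guessing the first state is optimal and has value $0$. Retaining
only that state and taking $\Vmin{0}=0$ would give
$\mathcal{L}^\pi_0(H_0)=1/2$.

\section{Discussion}
The original proof must carry the loss from all earlier levels through each new
expansion. The exit time removes this bookkeeping, because it assigns each
discarded run to exactly one level. What remains is one use of the law of total
expectation. There is no induction on the horizon and no rearrangement of
products of models, and the Markov property plays no role.

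Our scope is the value bounds. We do not revisit the exploration rules of
\citet{BI26} or their convergence.

\section{Conclusions}
The simplified value of a policy is its true expected reward up to the first
exit from the retained set. This observation gives an exact expression for the
simplification error. Both fixed-policy theorems of Barenboim and Indelman
follow directly from it, and maximizing over policies gives the bounds on the
optimal value.

\appendix
\section{Mathematical Analysis}

\subsection{Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Run $\pi$ in the original POMDP. Let $\sigma$ be the first time $t$ with
$\tau_t\notin\K$, and let $\sigma=T+1$ if there is none. Since $\K$ is
prefix-closed, $\tau_t\in\K$ exactly when $t<\sigma$. Hence \eqref{eq:pbar} and
\eqref{eq:vbar} read
\[
 m_t=\PP^\pi(\sigma>t),\qquad
 \bar V^\pi(\bar b_0)=\E\Bigl[\sum_{t<\sigma}r(x_t,a_t)\Bigr].
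\]
Subtract the latter from $V^\pi(b_0)=\E[G_0]$. As $\tau_t$ determines whether
$\sigma=t$, the law of total expectation gives
\begin{equation}\label{eq:exit}
 V^\pi(b_0)-\bar V^\pi(\bar b_0)=\E[G_\sigma]
 =\sum_{t=0}^{T}\E\bigl[\ind{\sigma=t}\,\E[G_t\mid\tau_t]\bigr].
\end{equation}
By \eqref{eq:hyp}, term $t$ lies between $\Vmin{t}\,\PP^\pi(\sigma=t)$ and
$\Vmax{t}\,\PP^\pi(\sigma=t)$. Since $\PP^\pi(\sigma=0)=1-m_0$ and
$\PP^\pi(\sigma=t+1)=m_t-m_{t+1}$ for $t<T$, summing gives \eqref{eq:main}.
\end{proof}

\subsection{Theorem~\ref{thm:obs}}\label{app:obs}
\begin{proof}
Shift time so that $t=0$. The reward of step $s$ appears in $G_\sigma$ exactly
when $\sigma\le s$, which has probability $1-m_s$. Thus
$|\E[G_\sigma]|\le\Rmax\sum_{s=0}^{T}(1-m_s)$. No initial state is discarded, so
$m_0=1$, and the claim follows from \eqref{eq:exit}.
\end{proof}

\subsection{Corollary~\ref{cor:opt}}\label{app:opt}
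\begin{proof}
Define $J_w^\pi$ by \eqref{eq:J}, with $a=\pi_t(H_t)$ in place of the maximum.
The sums converge absolutely, because the shaped rewards are bounded and the
weights at each depth sum to at most one along any policy. Backward induction
gives $J_w^\pi\le J_w$, with equality for a policy that always chooses a
maximizing action. Adding up $c_w$ over the histories that agree with $\pi$
gives
\begin{align*}
 w_0+J_w^\pi(H_0)
 &=w_0+\bar V^\pi(\bar b_0)+\sum_{t=0}^{T}(w_{t+1}-w_t)\,m_t\\
 &=\bar V^\pi(\bar b_0)+w_0(1-m_0)+\sum_{t=0}^{T-1}w_{t+1}(m_t-m_{t+1}).
\end{align*}
This is $\mathcal{U}_0^\pi(H_0)$ for $w=\mathcal{V}_{\max}$ and
$\mathcal{L}_0^\pi(H_0)$ for $w=\mathcal{V}_{\min}$. Theorem~\ref{thm:main} now
gives $V^\pi(b_0)\le\Vmax{0}+J_{\mathcal{V}_{\max}}(H_0)$ for every $\pi$, and
$V^{\hat\pi}(b_0)\ge\Vmin{0}+J_{\mathcal{V}_{\min}}(H_0)$.
\end{proof}

\subsection{Proposition~\ref{prop:nec}}\label{app:nec}
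\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For necessity, fix a trajectory $\tau$
that ends at time $t$ and has probability $q>0$. Retain every trajectory except
$\tau$ and its extensions. Then $\sigma=t$ if $\tau_t=\tau$, and $\sigma=T+1$
otherwise. By \eqref{eq:exit}, whose derivation did not use \eqref{eq:hyp}, the
bounds \eqref{eq:main} become
\[
 q\,\Vmin{t}\le q\,\E[G_t\mid\tau_t=\tau]\le q\,\Vmax{t}.
\]
Dividing by $q$ gives \eqref{eq:hyp}.
\end{proof}

\end{document}
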